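\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{Maximum Likelihood for the Generalized Gamma Regression Model:
NP-Hardness with Complete Data, and Polynomial-Time Approximation with a Fixed
Number of Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative methods for the maximum likelihood estimate (MLE) of the generalized
gamma (GG) distribution depend on their initial values. We study whether a
better algorithm can remove this dependence when the log scale is linear in $p$
covariates. For $n$ right censored observations of total bit length $L$ that
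satisfy a rank condition, the log-likelihood can be maximized globally to within
$\eps$ in time $(L+\log(1/\eps))^{O(p)}$. Under the Exponential Time Hypothesis,
the exponent cannot be lowered to $o(p)$. When $p$ is part of the input, it is
NP-hard to decide whether the MLE exists, even without censoring. It is also
NP-hard to find initial values for the scale parameters within a factor
$\exp(n^{1/4})$ of their estimates. For large $n$ and even $p$ with
$6\le p\le 2n^{1/13}$, a complete sample can give $n^{(p-4)/28}$ strict local
maxima. These are worst-case results and rest on very small differences in
likelihood: for every $p$, accuracy $\eps$ is reached by
$O(n\eps^{-1}\log(n/\eps))$ concave maximizations.
\end{abstract}

\noindent\textbf{Keywords:} Classical inference; Computational complexity;
Generalized gamma distribution; Initial values; Right censoring.

\section{Introduction}\label{sec:1}

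The generalized gamma (GG) distribution of Stacy \cite{stacy} is a standard model
for lifetimes, since it allows increasing, decreasing, bathtub and unimodal
hazards. Its density is
\[
f(t\mid\phi,\mu,\alpha)=\frac{\alpha}{\Gamma(\phi)}\,\mu^{\alpha\phi}
t^{\alpha\phi-1}\exp\{-(\mu t)^{\alpha}\},\qquad t>0,
\]
with shapes $\phi,\alpha>0$ and scale $\mu>0$. It contains the Weibull
($\phi=1$) and gamma ($\alpha=1$) distributions and has the lognormal as a limit.
Covariates $z_i\in\mathbb R^p$ are usually introduced through
$\log\mu_i=z_i^\top\beta$, with common shapes \cite{farewell,cox}. We count the
intercept as a covariate, so $p=1$ is the three-parameter model.

Difficulties with the maximum likelihood estimate (MLE) have been reported for
more than fifty years (e.g., \cite{hager,prentice,wingo}). The likelihood
equations may have no root or several roots, and an iteration may return
different answers from different starting points. Achcar, Ramos and Martinez
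\cite{achcar} illustrated this by simulation and derived initial values from a
modified Jeffreys prior, for complete and censored data. Arslan et al.\
\cite{arslan} recently considered a modified likelihood approach. Noufaily and
Jones \cite{noufaily} argued from numerical evidence that the likelihood is in
fact easy to maximize, but left the convergence of algorithms and the uniqueness
of roots open. For fixed $\phi$ the problem is concave after a change of
parameters \cite{burridge}, and existence of its solution can be checked by
linear programming \cite{silvapulle}. It is therefore customary to scan values of
$\phi$, as in Farewell and Prentice \cite{farewell} and Lawless \cite{lawless}.
Maximum likelihood is known to be NP-hard in some latent variable models
\cite{tosh}. For the GG model we know of neither a polynomial bound nor a
hardness result.

In this study, we determine the worst-case cost of maximizing the GG likelihood
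to high accuracy. Under a rank condition, the cost is polynomial in the size of
the data and in the number of digits for each fixed $p$, with or without right
censoring (Theorem \ref{th:alg}). This covers the setting of \cite{achcar} and
needs no initial values. The degree of the polynomial is linear in $p$, which is
optimal under the Exponential Time Hypothesis. For unrestricted $p$, deciding
whether the MLE exists is NP-hard even for complete data, and no efficient rule
always gives initial values near the MLE unless $\mathrm P=\mathrm{NP}$
(Theorem \ref{th:hard}). Behind this is the fact that one shape parameter can
create exponentially many local maxima (Theorem \ref{th:many}).

The remaining sections are arranged as follows. Section 2 derives the profile
likelihood. Section 3 gives the algorithms. Section 4 states the negative
results. Section 5 develops two tools for constructing data, and Section 6 uses
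them to prove the negative results. Section 7 closes with some remarks.

\section{Classical inference}\label{sec:2}

Let $y_i=\log t_i$, and let $\delta_i=1$ for a failure and $\delta_i=0$ for a
right censored time, $i=1,\dots,n$. We always assume the following rank
condition.

\medskip\noindent\textbf{(R)} \emph{The constant vector lies in the column space
of the design matrix, and the vectors $(y_i,z_i)$ with $\delta_i=1$ span
$\mathbb R^{p+1}$.}\medskip

\noindent In the three-parameter model, (R) asks for two distinct failure times.
In statements about running time, the $y_i$ and $z_i$ are rational, $L$ is the
bit length of the data, and time is counted in bit operations. Put
\[
\rho(r)=e^r-1-r,\qquad G(\phi)=\log\Gamma(\phi)+\phi-\phi\log\phi,\qquad
g_\phi(r)=e^{-\phi\rho(r)-G(\phi)} .
\]
Note that $\rho(r)\ge\max\{0,|r|-1\}$. For an uncensored GG lifetime, the
residual $r_i=\alpha\log(\mu_it_i)-\log\phi$ has density $g_\phi$. By (R), we can
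replace $\beta$ by a parameter $b\in\mathbb R^p$ such that
$r_i=\alpha y_i+z_i^\top b$. Up to the constant $-\sum\delta_iy_i$, the
log-likelihood is
\begin{equation}\label{loglik}
\ell(\phi,\alpha,b)=\sum_{\delta_i=1}\log\{\alpha g_\phi(r_i)\}
+\sum_{\delta_i=0}\log\int_{r_i}^\infty g_\phi(r)\,dr .
\end{equation}
An MLE is a global maximizer over $\phi>0$, $\alpha>0$, $b\in\mathbb R^p$. The
density $g_\phi$ and its tail integral are log-concave, so $\ell$ is concave in
$(\alpha,b)$. By (R), it attains its maximum $\ell^*(\phi)$ for each $\phi$.

For complete data, $\ell=n\log\alpha-nG(\phi)-\phi\sum\rho(r_i)$. Let
$\gamma=0.577\ldots$ be Euler's constant, and define
\begin{gather*}
K(\alpha)=\frac1n\min_b\sum_{i=1}^n\rho(r_i),\qquad
H(x)=\min_{\phi>0}\{\phi x+G(\phi)\},\\
P(\alpha)=\log\alpha-H(K(\alpha))+1+\gamma .
\end{gather*}
Both minimizers are unique by strict convexity. By (R), $K(\alpha)>0$, and by the
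implicit function theorem $K$, $H$ and $P$ are analytic. We have
\begin{equation}\label{profile}
\max_{\phi,b}\ell(\phi,\alpha,b)=n\{P(\alpha)-1-\gamma\}.
\end{equation}
Hence the MLE exists exactly when $P$ attains its supremum, and each strict local
maximum of $P$ gives a strict local maximum of $\ell$.

The minimizer in $H(x)$ solves $\log\phi-\psi(\phi)=x$, where $\psi$ is the
digamma function, and $H'(x)=\phi$. We use the classical inequalities
\[
\frac1{2\phi}<\log\phi-\psi(\phi)<\frac1\phi,\qquad
\frac1\phi<\psi'(\phi)<\frac1\phi+\frac1{\phi^2}.
\]
The expansions of $\Gamma$ at infinity and at zero give
$H(x)=\frac12\log x+O(1)$ as $x\to0$, and $H(x)=\log x+1+o(1)$ as $x\to\infty$.
So the equation $H(K_0(\alpha))=\log\alpha+1+\gamma$ defines an analytic function
$K_0$, which does not depend on the data, and
\begin{equation}\label{level}
P(\alpha)\ge x\iff K(\alpha)\le K_0(\alpha e^{-x}),
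\end{equation}
with equality on one side exactly when there is equality on the other.

\begin{lemma}\label{lem:profile}
\textup{(i)} We have $K_0(1)=\gamma$, $K_0'(1)=1$, $K_0''>0$ and
$0<K_0'<e^\gamma$. Also $K_0(\alpha)=O(\alpha^2)$ as $\alpha\to0$.

\textup{(ii)} For complete data, $P'(\alpha)>0$ whenever $K(\alpha)\ge2n$. If
$K(\alpha)/\alpha\to k>0$ as $\alpha\to\infty$, then $P(\alpha)\to\gamma-\log k$.
\end{lemma}

\begin{proof}
(i) With $\phi=H'(K_0(\alpha))$ we have $K_0'=1/(\alpha\phi)$, and $\phi=1$
corresponds to $\alpha=1$ and $K_0=\gamma$. Moreover,
\[
\frac{d\log\alpha}{d\phi}=1-\phi\psi'(\phi)<0,\qquad
\frac{d\log(\alpha\phi)}{d\phi}=1+\frac1\phi-\phi\psi'(\phi)>0,
\]
so $K_0''>0$. The expansions of $H$ give the behavior at zero and
$K_0(\alpha)/\alpha\to e^\gamma$, whence $K_0'<e^\gamma$.

(ii) At the minimizing $b$ we have $\sum(e^{r_i}-1)z_i=0$, and so
$\sum e^{r_i}=n$. Then $nK=-\sum r_i$ and $n\alpha K'=\sum(e^{r_i}-1)r_i$, which
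gives $\alpha K'-K=n^{-1}\sum r_ie^{r_i}\le\log n$. With $\phi=H'(K)$,
\[
\alpha P'=1-\phi\alpha K'\ge1-\phi K-\phi\log n
=\phi\{\psi(1+\phi)-\log(n\phi)\}.
\]
If $K\ge2n$, then $n\phi<1/2$. The right side is then positive, because
$\psi(1+\phi)>-\gamma>-\log2$. The limit follows from the expansion of $H$.
\end{proof}

\section{Estimation without initial values}\label{sec:3}

The first part of the next theorem gives a guarantee for the scan over $\phi$
used in \cite{farewell,lawless}. The second part makes the cost polynomial in the
number of digits when $p$ is fixed.

\begin{theorem}\label{th:alg}
Consider complete or right censored data satisfying \textup{(R)}, and let
$0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] There is a list of $O(n\eps^{-1}\log(n/\eps))$ values of $\phi$,
depending only on $n$ and $\eps$, one of which satisfies
$\ell^*(\phi)\ge\sup\ell-\eps/2$.
\item[(b)] A deterministic algorithm computes $\sup\ell$ to within $\eps$, and a
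point at which $\ell\ge\sup\ell-\eps$, in time $(L+\log(1/\eps))^{O(p)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Put $\phi_-=(\eps/(4n))^2$ and $\phi_+=(Cn/\eps)^8$, where $C$ is a large absolute
constant. The list consists of $\phi_+$ and the numbers
$\phi_-(1+\eps/(2n))^j<\phi_+$, $j\ge0$.

Let $\phi<\phi'$ and $\theta=\phi/\phi'$. Convexity gives
$\phi'\rho(\theta r)\le\phi\rho(r)$. With $\tau(\phi)=G(\phi)+\log\phi$, it
follows that
\[
\theta g_{\phi'}(\theta r)\ge e^{\tau(\phi)-\tau(\phi')}g_\phi(r)
\qquad\text{for all } r .
\]
This inequality can be integrated over any tail. Replacing $(\alpha,b)$ by
$\theta(\alpha,b)$ in \eqref{loglik}, we get
$\ell^*(\phi')\ge\ell^*(\phi)-n\{\tau(\phi')-\tau(\phi)\}$. Now
\[
\tau'(\phi)=\psi(1+\phi)-\log\phi\le\log(1+1/\phi)\le\min\{\phi^{-1},\phi^{-1/2}\}.
\]
So moving any $\phi\le\phi_+$ up to the next listed value loses at most $\eps/2$.

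Now let $\phi>\phi_+$. The variable $v=\sqrt\phi\,r$ has density
$\tilde g_\phi=c_\phi e^{-V_\phi}$, where
\[
V_\phi(v)=v^2\int_0^1(1-t)e^{tv/\sqrt\phi}dt\ge\rho(-|v|)\ge|v|-1,\qquad
c_\phi=(2\pi)^{-1/2}e^{O(1/\phi)}\le1 .
\]
With $n_1=\sum\delta_i$, we have
$\ell=n_1\log(\alpha\sqrt\phi)+\sum\log F_i(v_i)$, where $F_i\le1$ is
$\tilde g_\phi$ or its tail integral. At the maximizing $(\alpha,b)$, the
derivative along the ray through that point vanishes, so
$\sum v_i(\log F_i)'(v_i)=-n_1$. By concavity,
\[
\sum\log F_i(v_i)\ge\sum\log F_i(0)-n_1\ge-C'n
\]
for an absolute $C'$. Thus each $F_i(v_i)\ge e^{-C'n}$.

Take $v_0=C''n/\eps$ with $C''$ large. Every uncensored $v_i$ lies in
$[-v_0,v_0]$, and the mass of $\tilde g_\phi$ outside this interval is at most
$2e^{1-v_0}\le e^{-C'n}\eps/(8n)$. On the interval,
\[
|\log\tilde g_\phi-\log\tilde g_{\phi_+}|=O(v_0^3/\sqrt{\phi_+})\le\eps/(4n)
\]
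if $C$ is large enough. Replace $\phi$ by $\phi_+$, keeping $\alpha\sqrt\phi$ and
the $v_i$ fixed. Each $\log F_i(v_i)$ then falls by at most $\eps/(2n)$, so
$\ell^*(\phi_+)\ge\ell^*(\phi)-\eps/2$.
\end{proof}

Part (b) is proved in Appendix A.

\section{Limits to the choice of initial values}\label{sec:4}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $v$
variables cannot be solved in time $O(2^{cv})$; see \cite{ipz}.

\begin{theorem}\label{th:hard}
Consider complete data satisfying \textup{(R)}, with $p$ part of the input.
\begin{enumerate}
\item[(a)] It is NP-hard to decide whether the MLE exists.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns,
for every sample that has an MLE, values $\tilde\mu_1,\dots,\tilde\mu_n$ such that
$\max_i|\log\tilde\mu_i-\log\hat\mu_i|\le n^{1/4}$ for the fitted scales
$\hat\mu_i$ of some MLE.
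\item[(c)] Unless $\mathrm P=\mathrm{NP}$, $\sup\ell$ cannot be computed to within
$\eps$ in time $(L+\log(1/\eps))^{O(1)}$. Under ETH, it cannot be computed in time
$F(p)(L+\log(1/\eps))^{o(p)}$ for any function $F$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:many}
For all sufficiently large $n$ and every integer $1\le d\le n^{1/13}$, there is a
complete sample of size $n$ with $p=2d+4$, satisfying \textup{(R)}, whose
likelihood has at least $n^{d/14}$ strict local maxima.
\end{theorem}

We borrow from Pardalos and Vavasis \cite{pv} the idea that one concave square
can encode many discrete choices. Their quadratic programs use exact linear
constraints. Complete data do not supply these: by Lemma \ref{lem:profile}(ii),
all residuals at a stationary point are $O(n^2)$, so an observation acts only as a
smooth penalty of limited sharpness. We instead use sums of exponentials whose
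logarithm reproduces a quadratic with exponentially small error. The proofs are
completed in Section \ref{sec:63}.

\section{Useful equations to construct data sets}\label{sec:5}

\subsection{Prescribing the residuals}

One extra observation allows us to give arbitrary positive weights to groups of
observations.

\begin{lemma}\label{lem:data}
Let $n-1$ affine functions $u_{gj}$ of $U\in\mathbb R^d$ be divided into $m$
nonempty groups $g$. Let the weights $\eta_g>0$ have sum $n$, and let $\Lambda$ be
affine. There is a complete sample of size $n$ with $p=d+m$, and with the constant
vector in the column space, whose residuals at $b=(\alpha U,\zeta)$ are
\[
r_{gj}=\alpha u_{gj}(U)+\zeta_g,\qquad
r_0=\sum_g\eta_g\zeta_g-\alpha\Lambda(U)-\sum_{g,j}r_{gj}.
\]
Put
\[
Z_g=\sum_je^{\alpha u_{gj}(U)},\qquad
D(\alpha,U)=\alpha\Lambda(U)+\sum_g\eta_g\log(Z_g/\eta_g).
\]
Then $\sum\rho(r_i)\ge D(\alpha,U)$ for all $\zeta$. For
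$\zeta_g=\log(\eta_g/Z_g)$,
\begin{equation}\label{upper}
\sum\rho(r_i)=D(\alpha,U)+e^{r_0},\qquad r_0=-D(\alpha,U)-\sum_{g,j}r_{gj}.
\end{equation}
\end{lemma}

\begin{proof}
Each residual is linear in $(\alpha,b)$, and its coefficients define $(y_i,z_i)$.
Adding $1$ to every $\zeta_g$ adds $1$ to each $r_{gj}$ and adds $n-(n-1)=1$ to
$r_0$. So the constant vector is in the column space. Finally,
\[
\sum\rho(r_i)=e^{r_0}+\alpha\Lambda(U)
+\sum_g\big(e^{\zeta_g}Z_g-\eta_g\zeta_g-\eta_g\big),
\]
and the $g$th summand has its minimum $\eta_g\log(Z_g/\eta_g)$ at the stated
$\zeta_g$.
\end{proof}

\subsection{Reading digits from one square}

From now on, $N$ is a large integer, $1\le d\le N$, and $\|\cdot\|$ is the maximum
norm. Asymptotic notation refers to $N\to\infty$, with absolute constants. Set
\[
M=N^4,\qquad \nu=2^{-N^2},\qquad \B=[0,N]^d .
\]
Let $\A_1,\dots,\A_d$ be nonempty subsets of $[1,N-2]\cap2^{-N}\mathbb Z$, each
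with its points at least $30$ apart. We may also be given a target
$T\in[0,N^2]\cap2^{-N}\mathbb Z$. A string $c\in\A_1\times\dots\times\A_d$ is
called \emph{admissible} if $\sum c_k=T$. If no target is given, every string is
admissible. Define $U^c\in[1,N-1]^d$ by
\[
U^c_k=c_k+U^c_{k+1}/N,\qquad U^c_{d+1}=0 .
\]
If two strings first differ at position $k$, their $k$th coordinates differ by at
least $29$. Hence
\begin{equation}\label{sep}
|U_1^c-U_1^{c'}|\ge N^{-N}\qquad(c\ne c').
\end{equation}

\begin{lemma}\label{lem:digits}
In time polynomial in $N$, one can construct rational weights
$W_1,\dots,W_{d+1}\ge(2N^2)^{-N}$ with sum at most $3$, and at most $N^6$ rational
affine functions $h_{gj}$, with the following properties. Each $h_{gj}$ is
$O(N^2)$ on $\B$ and has Lipschitz constant $O(N)$. For an explicit constant
$C_0=o(1)$, the functions
\[
E_\alpha(U)=\sum_{g=1}^{d+1}\frac{W_g}M\log\sum_je^{\alpha Mh_{gj}(U)},\qquad
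\Pi(U)=E_1(U)-U_1^2-C_0
\]
satisfy:
\begin{enumerate}
\item[(i)] $\Pi\ge-\nu^2$ on $\B$, and $\Pi(U^c)\le\nu^2$ for every admissible
$c$;
\item[(ii)] if $U\in\B$ and $\Pi(U)\le2\nu$, then $\|U-U^c\|\le\nu^{1/3}$ for some
admissible $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix one of the sets, $\A$. Let $(u,v)\in[0,N]\times[0,1]$ and $Q=u^2-v^2/2$. We
use two families of functions:
\begin{align}
&Q+(u-v-c)^2-2(u-v/2-c-t)^2,
&&c\in\A,\quad t\in M^{-1}\mathbb Z\cap[-5,5];\label{fam1}\\
&u^2+(u-c-2)(c'-2-u),
&&c<c'\text{ consecutive in }\A\cup\{-30,N+30\}.\label{fam2}
\end{align}
The terms of degree two cancel, so all these functions are affine. For instance,
\eqref{fam1} equals $2cu-c^2+4t(u-v/2-c)-2t^2$. There are at most $N^5/2$ of them.
Summing over both families, put
\[
F_\A(u,v)=\frac1M\log\sum_he^{M(h-Q)}-\frac1{2M}\log\frac{\pi M}2 .
\]
We claim that
\begin{equation}\label{one}
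\begin{aligned}
F_\A(u,v)&\ge\min\{\operatorname{dist}(u-v,\A)^2,1\}-e^{-M/2}&&\text{always},\\
F_\A(u,v)&\le e^{-M/2}&&\text{if } u-v\in\A .
\end{aligned}
\end{equation}
Poisson summation gives
\[
\sum_{t\in M^{-1}\mathbb Z}e^{-2M(x-t)^2}
=\sqrt{\pi M/2}\,\sum_{k\in\mathbb Z}e^{-\pi^2k^2M/2}e^{2\pi ikMx}.
\]
Therefore, for $|x|\le4$,
\begin{equation}\label{gauss}
\sum_{t\in M^{-1}\mathbb Z\cap[-5,5]}e^{-2M(x-t)^2}
=\sqrt{\pi M/2}\,\{1+O(e^{-M})\}.
\end{equation}

If $|u-c|\le3$ for some $c\in\A$, keep only the functions \eqref{fam1} with this
$c$. Then \eqref{gauss} gives $F_\A\ge(u-v-c)^2-O(e^{-M})$. Otherwise
$c+3\le u\le c'-3$ for a consecutive pair. The corresponding function
\eqref{fam2} has $h-Q\ge25$, and so $F_\A\ge1$. This proves the lower bound.

Suppose next that $u-v=c_*\in\A$, so that $c_*\le u\le c_*+1$. The functions
\eqref{fam1} with $c=c_*$ contribute the sum \eqref{gauss} with $x=v/2$. For any
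other $c$ we have $X=|u-c|\ge29$, and
$h-Q\le(X+1)^2-2(X-5.5)^2\le-1$. In each function \eqref{fam2}, one factor of the
product is at most $-1$ and the other is at least $27$, so again $h-Q\le-1$. These
other functions contribute at most $N^5e^{-M}$, which proves \eqref{one}.

For $k\le d$, let group $k$ consist of the functions for $\A_k$, evaluated at
$(u,v)=(U_k,U_{k+1}/N)$ with $U_{d+1}=0$. Give it the weight $W_k=(2N^2)^{1-k}$.
The quadratics then telescope:
\[
\sum_{k=1}^dW_k\Big(U_k^2-\frac{U_{k+1}^2}{2N^2}\Big)=U_1^2 .
\]
Group $d+1$ has weight $1$ and consists of $\pm\Sigma$, where
$\Sigma=\sum_k(U_k-U_{k+1}/N)-T$. If there is no target, take $\Sigma=0$. With
$C_0=M^{-1}\{\log2+\frac12\log(\pi M/2)\sum_{k\le d}W_k\}$, we get
\begin{equation}\label{Pi}
\Pi(U)=\sum_{k=1}^dW_kF_{\A_k}(U_k,U_{k+1}/N)+\frac1M\log\cosh(M\Sigma).
\end{equation}
Statement (i) now follows from \eqref{one}.

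If $\Pi(U)\le2\nu$, each term of \eqref{Pi} is at most $3\nu$. We have
$W_k=\nu^{o(1)}$ and $M^{-1}\log\cosh(M\Sigma)\ge\log\cosh\Sigma$. So each
$U_k-U_{k+1}/N$ is within $\nu^{2/5}$ of some $c_k\in\A_k$, and
$|\Sigma|\le\nu^{2/5}$. Thus $\|U-U^c\|\le2\nu^{2/5}\le\nu^{1/3}$. If a target is
given, then $|\sum c_k-T|\le(d+1)\nu^{2/5}<2^{-N}$, which forces $\sum c_k=T$.
\end{proof}

\section{A difficult data set}\label{sec:6}

We now choose data for which $K$ nearly touches $K_0$ at $\alpha=1$ and has the
same slope as $K_0$ at infinity. Maximizing over the shapes near the point of
contact will subtract the square $U_1^2$ from $E_1$, leaving only $\Pi$.

\subsection{Construction}

Let $N^{13}\le n\le N^{14}$, $\omega=2^{-N^3}$ and $q=\lfloor n/\log n\rfloor$. For
any fixed $c,C>0$, we have $\omega^c=o(\nu^C)$ and $\nu^c=o(n^{-C})$. Apply
Lemma \ref{lem:data} with $\Lambda(U)=\kappa-\eta\sigma wU_1$ and the following
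$d+4$ groups.
\begin{center}
\begin{tabular}{l|l|l}
\hline
Group & Weight & Affine functions\\ \hline
$g=1,\dots,d+1$ & $\eta_g=\omega W_g/M$ & $Mh_{gj}(U)$\\
wall & $1$ & $0$; and $-MU_k$, $M(U_k-N)$ for $k=1,\dots,d$\\
bend & $\eta$ & $q$ copies of $0$; and $s+wU_1$\\
bulk & $\eta_0$ & $J$ copies of $0$; and the constant $-n/10$\\ \hline
\end{tabular}
\end{center}
Here $J$ makes the number of functions $n-1$, and $\eta_0$ makes the total weight
$n$. The numbers $\sigma,s,\eta,\kappa,w$ are chosen below.

We have $p=2d+4$. The design has full column rank, since the wall rows determine
the first $d$ coefficients and each group then determines its $\zeta_g$. Two bulk
observations have equal covariates and different responses. So (R) holds.

Let $D_1$ be obtained from $D$ by deleting the wall term, and deleting
$e^{-\alpha n/10}$ from the bulk sum. Then
\begin{equation}\label{D1}
D_1(\alpha,U)=C_1+\eta\log\big(q+e^{\alpha(s+wU_1)}\big)
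+\alpha(\kappa-\eta\sigma wU_1)+\omega E_\alpha(U),
\end{equation}
where $C_1=\eta_0\log(J/\eta_0)-\eta\log\eta-\sum_{g=1}^{d+1}\eta_g\log\eta_g$.
Put
\[
E_\infty(U)=\sum_gW_g\max_jh_{gj}(U),\qquad
\Upsilon=\min\{E_\infty(U):U\in\B,\ U_1=0\}.
\]
The number $\Upsilon=O(N^2)$ is found by linear programming. We require
\begin{gather}
\sigma=\frac{e^s}{q+e^s},\qquad \eta s\sigma+\kappa=n,\qquad
\eta s+\kappa+\omega\Upsilon=ne^\gamma,\label{tune1}\\
C_1+\eta\log(q+e^s)+\kappa+\omega C_0=n\gamma-\omega\nu .\label{tune2}
\end{gather}
For $\sigma\in[1/4,1/2]$, the equations \eqref{tune1} give $s$, $\eta$ and
$\kappa$ explicitly. They satisfy $s\sim\log n$, $n\le\eta s\le2n$ and
$\eta\asymp q$. Consequently $\eta_0$ and $J$ are $n-O(q)$, and
$C_1+\eta\log(q+e^s)=O(q)=o(n)$. After division by $n$, the left side of
\eqref{tune2} minus the right side is
\[
\frac\kappa n-\gamma+o(1)=1-\gamma-(e^\gamma-1)\frac\sigma{1-\sigma}+o(1).
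\]
This is positive at $\sigma=1/4$ and negative at $\sigma=1/2$. So a solution
exists, and it has $\kappa/n=\gamma+o(1)$. Finally, set
\[
\chi=\tfrac12\eta\sigma(1-\sigma),\quad \chi_0=\tfrac12nK_0''(1),\quad
\Delta=\chi s^2-\chi_0,\quad
w=\sqrt{\frac{\omega\Delta}{\chi\chi_0}},\quad \xi=\frac{\chi sw}\Delta .
\]
Then $\Delta\asymp n\log n$, $w\asymp\sqrt{\omega/n}\,\log n$ and
$\xi\asymp\sqrt{\omega/n}$.

To obtain rational data in time polynomial in $n$, we solve \eqref{tune2} up to an
error $e^{-n}$ by bisection. We then round $\sigma,s,\eta,\kappa,w$ with error at
most $e^{-n}$ and compute $\eta_0$ from the rounded $\eta$. Lemma \ref{lem:data}
applies exactly to the rounded data. The formulas below for $D_1$ on $\B$ change
by at most $(1+\alpha)e^{-n/2}$. This is far smaller than every margin used, and
we do not display it.

\subsection{The profile likelihood}

\begin{proposition}\label{prop}
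Put $\alpha^c=1-\xi U_1^c$. There is an absolute $\alpha_0\in(0,1/2)$ such that,
for large $N$, the data above have the following properties.
\begin{enumerate}
\item[(a)] $P\le-\log2$ on $(0,\alpha_0]$. On $[n^2,\infty)$, $P$ increases
strictly to a limit $P(\infty)$ with $|P(\infty)|\le\omega^3$.
\item[(b)] $P(\alpha^c)\ge\omega^2$ for every admissible $c$.
\item[(c)] If $\alpha\le n^2$ and $P(\alpha)\ge-\omega^2$, then some admissible $c$
has $|\alpha-\alpha^c|\le2\xi\nu^{1/3}$ and $\|U-U^c\|\le1$, where
$b=(\alpha U,\zeta)$ is the minimizer in $K(\alpha)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar U$ be the coordinatewise projection of $U$ on $\B$. The wall term of $D$
is at least $\alpha M\|U-\bar U\|$. The Lipschitz constant of $D_1$ in $U$ is
$\alpha\,O(\eta w+\omega N)\le\alpha$. By Lemma \ref{lem:data}, for all
$\alpha,U,\zeta$,
\begin{equation}\label{lower}
\sum\rho(r_i)\ge D_1(\alpha,\bar U)+\alpha\|U-\bar U\| .
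\end{equation}

\emph{Step 1: small and large $\alpha$.} The two bulk observations with different
responses give
\begin{equation}\label{pair}
nK(\alpha)\ge\min_x\{\rho(x)+\rho(x-n\alpha/10)\}=2\log\cosh(n\alpha/20).
\end{equation}
So $K(\alpha)$ is at least a constant times $\min\{n\alpha^2,\alpha\}$. This
exceeds $K_0(2\alpha)=O(\alpha^2)$ on a fixed interval $(0,\alpha_0]$, and there
$P\le-\log2$ by \eqref{level}. For $\alpha\ge n^2$, \eqref{pair} gives $K\ge2n$,
so $P'>0$ by Lemma \ref{lem:profile}.

From \eqref{D1},
\[
D_1(\alpha,U)\ge C_1+\alpha\{\eta s+\kappa+\eta(1-\sigma)wU_1+\omega E_\infty(U)\}.
\]
The coefficient $\eta(1-\sigma)w\ge\sqrt\omega$ exceeds the Lipschitz constant of
$\omega E_\infty$. So the expression in braces is minimized over $\B$ at a point
$U^\infty$ with $U_1^\infty=0$. By \eqref{tune1}, the minimum is $ne^\gamma$. With
\eqref{lower}, this gives $\liminf_{\alpha\to\infty}K(\alpha)/\alpha\ge e^\gamma$.

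For the reverse inequality, use \eqref{upper} at $U^\infty$ and let
$\alpha\to\infty$. Then $D/\alpha\to ne^\gamma$, and
\[
-\frac1\alpha\sum_{g,j}r_{gj}\longrightarrow
\sum_{g,j}\Big(\max_{j'}u_{gj'}-u_{gj}\Big)
=qs+\frac n{10}+O(N^{12})=(1.1+o(1))n .
\]
As $e^\gamma>1.7$, it follows that $r_0\to-\infty$. Hence
$K(\alpha)/\alpha\to e^\gamma$, up to the rounding error. Lemma \ref{lem:profile}
now gives (a).

\emph{Step 2: intermediate $\alpha$.} Write $a=\alpha-1$ and
$\bar a=\min\{|a|,1\}$. By \eqref{D1} and \eqref{tune2},
\begin{equation}\label{split}
D_1(\alpha,U)-nK_0(\alpha)
=\Psi(a,\alpha wU_1)+\omega\{E_\alpha(U)-C_0-\nu\},
\end{equation}
where
\[
\Psi(a,x)=\eta\log(1-\sigma+\sigma e^{sa+x})-\eta\sigma x+\kappa a
-n\{K_0(1+a)-\gamma\}.
\]
By \eqref{tune1}, $\Psi$ and its gradient vanish at $(0,0)$. We claim that
\begin{equation}\label{f0}
\Psi(a,0)\ge\bar a^2\qquad(\alpha_0\le\alpha\le n^2).
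\end{equation}
Put $\sigma_a=\sigma e^{sa}/(1-\sigma+\sigma e^{sa})$. Then
\[
\partial_a\Psi(a,0)=\eta s(\sigma_a-\sigma)-n\{K_0'(1+a)-1\}.
\]
The first term has the sign of $a$, and its size is at least a constant times
$n\min\{s|a|,1\}$. The second term is $O(n|a|)$ for $|a|\le1/2$. Since
$s\to\infty$, there is a fixed $a_0\in(0,1/2)$ such that $\Psi(a,0)\ge na^2/2$ for
$|a|\le a_0$.

For the other values of $a$, bound the logarithm in $\Psi$ below by
$\log(1-\sigma)$ or by $\log\sigma+sa$. This gives, uniformly,
\[
\frac{\Psi(a,0)}n\ge
\begin{cases}
\gamma\alpha-K_0(\alpha)+o(1),&\alpha_0\le\alpha\le1-a_0,\\
\gamma+e^\gamma(\alpha-1)-K_0(\alpha)+o(1),&1+a_0\le\alpha\le n^2 .
\end{cases}
\]
Both expressions exceed a positive constant. For the first this follows from the
strict convexity of $K_0$, and for the second from $K_0'<e^\gamma$. This proves
\eqref{f0}.

The function $\Psi$ is convex in $x$, and
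$|\partial_x\Psi(a,0)|=\eta|\sigma_a-\sigma|\le2n\bar a$. For $U\in\B$ and
$\alpha\le n^2$, we have $|\alpha wU_1|\le n^3\sqrt\omega$ and
$|E_\alpha(U)-C_0-\nu|\le n^4$. Hence
\begin{equation}\label{outer}
D_1-nK_0\ge\bar a^2-2n^4\sqrt\omega\,\bar a-n^4\omega\ge\omega
\qquad(U\in\B,\ \alpha_0\le\alpha\le n^2,\ |a|\ge\omega^{2/5}).
\end{equation}

\emph{Step 3: $\alpha$ close to $1$.} Let $|a|\le\omega^{2/5}$ and $U\in\B$, so
that $|\alpha wU_1|\le\omega^{2/5}$ as well. The quadratic Taylor polynomial of
$\Psi$ at the origin is
\[
\chi(sa+x)^2-\chi_0a^2
=\Delta\Big(a+\frac{\chi s}\Delta x\Big)^2-\frac{\chi\chi_0}\Delta x^2 .
\]
The second and third derivatives of $\Psi$ are $O(n^2)$ here. So the Taylor
remainder is $O(n^2\omega^{6/5})$, and so is the effect of replacing
$x=\alpha wU_1$ by $wU_1$. Also $|E_\alpha-E_1|=O(N^2|a|)$. By the choice of $w$,
the last term of the Taylor polynomial becomes $-\omega U_1^2$. Thus \eqref{split}
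gives, uniformly,
\begin{equation}\label{inner}
D_1(\alpha,U)-nK_0(\alpha)
=\Delta(a+\xi U_1)^2+\omega\{\Pi(U)-\nu\}+o(\omega\nu).
\end{equation}

\emph{Step 4: proof of (b).} At $(\alpha^c,U^c)$, the right side of \eqref{inner}
is $-(1+o(1))\omega\nu$ by Lemma \ref{lem:digits}(i). Since $U^c\in[1,N-1]^d$, we
have $D-D_1=O(e^{-M/2})$. It remains to bound $e^{r_0}$ in \eqref{upper}.

The groups $1,\dots,d+1$ and the wall have $O(N^6)$ residuals, each of size
$O(N^6)$. The bend has $q$ residuals of size $O(1)$ and one of size $O(\log n)$.
The bulk has $J$ residuals of size $O(q/n)$ and one equal to $-n/10+o(n)$. Since
$D=(\gamma+o(1))n$, we get $r_0=-(\gamma-0.1+o(1))n$. Therefore
\[
K(\alpha^c)\le K_0(\alpha^c)-\frac{\omega\nu}{2n}\le K_0(\alpha^ce^{-\omega^2}),
\]
and \eqref{level} gives (b).

\emph{Step 5: proof of (c).} By (a), we have $\alpha>\alpha_0$. By \eqref{level}
and $K_0'<e^\gamma$,
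\[
nK(\alpha)-nK_0(\alpha)\le4n^3\omega^2=o(\omega\nu).
\]
So \eqref{lower} and \eqref{outer} force $|a|<\omega^{2/5}$. Then \eqref{lower}
and \eqref{inner} give
\[
\Delta(a+\xi\bar U_1)^2+\omega\Pi(\bar U)+\alpha\|U-\bar U\|\le(1+o(1))\omega\nu .
\]
As $\Pi\ge-\nu^2$, each of the three terms is at most $2\omega\nu$. By
Lemma \ref{lem:digits}(ii), $\|\bar U-U^c\|\le\nu^{1/3}$ for some admissible $c$.
Also $|a+\xi\bar U_1|\le\sqrt{2\omega\nu}\le\xi\nu^{1/3}$ and
$\|U-\bar U\|\le1/2$. These bounds give (c).
\end{proof}

\subsection{Proofs of the negative results}\label{sec:63}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Suppose that there is an admissible string. By Proposition \ref{prop}(a) and (b),
$\sup P\ge\omega^2$, and the supremum is attained, at points of $[\alpha_0,n^2]$
only. Suppose that there is none. By (c), $P<-\omega^2$ on $(0,n^2]$. By (a),
$\sup P=P(\infty)\le\omega^3$, and the supremum is not attained. Thus the MLE
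exists if and only if there is an admissible string. By \eqref{profile}, the two
cases are also distinguished by $\sup\ell$ computed to within $\eps=\omega^3$.

We reduce from the NP-complete problem Subset Sum: given positive integers
$x_0,x_1,\dots,x_v$, decide whether some subset of $x_1,\dots,x_v$ has sum $x_0$.
Choose $d\ge2$. Split the $v$ items into $d-1$ nearly equal blocks, and let
$m=2^{\lceil v/(d-1)\rceil}$. List the at most $m$ subset sums of block $k$ as
$x_{k1},x_{k2},\dots$. Let $l$ be the least integer with $2^l>x_0+\dots+x_v$, and
put
\[
\A_k=\{31j+2^{-l}x_{kj}\}_j\quad(k<d),\qquad
\A_d=\{31j:1\le j\le dm\},\qquad T=31dm+2^{-l}x_0 .
\]
The fractional parts of a string add up to less than $1$, and the last digit can
always bring the sum of the integer parts to $31dm$. So an admissible string
exists exactly when the instance has a solution. Take
$N=\max\{31dm+3,\,l,\,N_0\}$, with $N_0$ a large absolute constant, and
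$n=N^{13}$. The data are constructed in time $N^{O(1)}$, and
$L+\log(1/\eps)=N^{O(1)}$, with absolute exponents.

For $d=v+1$ we have $m=2$, and the reduction takes polynomial time. This proves
(a) and the first statement of (c).

For (b), suppose that the instance has a solution. By Proposition \ref{prop}(c),
every MLE has $\|U-U^c\|\le1$ for some admissible $c$. The fitted log scales of
the wall observations with functions $0$ and $-MU_k$ differ by $MU_k$. Since
$n^{1/4}\le M$, the values $\tilde\mu_i$ determine each $U_k^c$ to within $3$.
They therefore determine $c_k=U_k^c-U^c_{k+1}/N$ to within $4$, and rounding to
$\A_k$ recovers $c$. We can now decide any instance: run the algorithm for its
allotted time, round its output, and check whether the string is admissible.

For the second statement of (c), we use a consequence of ETH: for some $c_0>0$,
Subset Sum with $v$ items cannot be solved in time $2^{c_0v}$ times a polynomial
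in the input length. This follows from the sparsification lemma \cite{ipz} and the
usual reduction from 3-SAT, which uses two items per variable and two per clause
\cite[Section 34.5.5]{clrs}. Now keep $d$ fixed, as in the lower bounds for
$d$-SUM of P\u{a}tra\c{s}cu and Williams \cite{pw}. An algorithm with exponent
$e(p)=o(p)$ would solve Subset Sum in time $2^{Cv\,e(2d+4)/(d-1)}$ times a
polynomial, where $C$ is absolute. For large $d$ the exponent is below $c_0v$,
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
Take $N=\lfloor n^{1/13}\rfloor$ and $\A_k=30\mathbb Z\cap[1,N-2]$, with no
target. There are at least $(N/31)^d\ge n^{d/14}$ admissible strings. Let $I_c$ be
the closed interval with center $\alpha^c$ and radius $3\xi\nu^{1/3}$. These
intervals are disjoint by \eqref{sep}. By Proposition \ref{prop}, $P$ is positive
at the center of $I_c$ and negative at both ends, so it has a local maximum inside
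$I_c$. The maximum is strict, because $P$ is analytic and not constant.
\end{proof}

\section{Concluding remarks}\label{sec:7}

Under (R), the dependence of the fitted likelihood on initial values can be
removed at polynomial cost for the three-parameter GG model, and for any fixed
number of covariates. With an unrestricted number of covariates, locating the MLE
and deciding whether it exists are NP-hard. This contrasts with Weibull
regression, where (R) alone guarantees an MLE and the problem is concave.

Theorems \ref{th:hard} and \ref{th:many} also hold for the extension of Prentice
\cite{prentice}, which adds $\alpha<0$ and the lognormal limit. There $\log\alpha$
is replaced by $\log|\alpha|$ in $P$. For our data, \eqref{pair} covers
$|\alpha|\le\alpha_0$. For $\alpha\le-\alpha_0$, the bulk group alone gives
$nK(\alpha)\ge Jn|\alpha|/10-n\log n\ge nK_0(2|\alpha|)$. So $P\le-\log2$ on the
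whole added part of the parameter space.

The difficult samples are artificial, and their competing maxima have almost equal
likelihood. Theorem \ref{th:alg}(a) shows that moderate accuracy in the likelihood
is always obtained by a short scan, so our results are compatible with the
favorable experience reported in \cite{noufaily}. Theorem \ref{th:alg}(b) is a
complexity bound rather than a practical method. It gives a point of nearly
maximal likelihood, and does not decide exactly whether the MLE exists. We have
not tried to optimize the numerical exponents.

\section*{Appendix A}

We use the following theorem of Renegar \cite{renegar}. Consider $S$ polynomial
equations and inequalities in $k$ real variables, with degrees at most $D\ge2$ and
integer coefficients of at most $\tau$ bits. Whether they have a common solution
can be decided in $(SD)^{O(k)}\tau^{O(1)}$ bit operations.

\begin{proof}[Proof of Theorem \ref{th:alg}(b)]
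We may assume that $\eps$ is a power of $2$. Put $\lambda=L+\log(1/\eps)$, and
note that $n,p\le L$. Write $\poly$ for a polynomial in $\lambda$ with absolute
constants. By part (a), it is enough to maximize $\ell$ to within $\eps/2$ over
$\phi\in[\phi_-,\phi_+]$. On this interval, $|\log\phi|$ and $|G(\phi)|$ are
$O(\lambda)$.

\emph{A bounded region.} Take $b=0$ and $\alpha=1/\{\phi_+(1+\max|y_i|)\}$. Then
all $|r_i|\le1/\phi_+$, and $g_\phi\ge e^{-G(\phi)-1}$ on $[-2/\phi_+,2/\phi_+]$.
So $\ell^*(\phi)\ge-\poly$. On the other hand, $\rho(r)\ge|r|-1$ gives
\[
\ell\le n\log(1+\alpha)+\poly-\phi_-\sum_{\delta_i=1}|r_i| .
\]
By (R) and Cramer's rule, the last sum is at least $2^{-\poly}\|(\alpha,b)\|$.
Thus we may restrict the search to a box
\[
\phi_-\le\phi\le\phi_+,\qquad 0\le\alpha\le2^{\poly},\qquad\|b\|\le2^{\poly}.
\]
On this box the likelihood $e^\ell$, taken as zero at $\alpha=0$, has maximum at
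least $m_0=2^{-\poly}$. The function $e^{-\phi\rho(r)}$, its tail integral and
their first derivatives in $\phi$ and $r$ are bounded by $2^{O(\lambda)}$,
uniformly in $r$. So $e^\ell$ and its Lipschitz constant are at most $2^{\poly}$
on the box.

\emph{A piecewise rational approximation.} Divide $[\phi_-,\phi_+]$ into
$O(\lambda)$ intervals, each contained in some $[\phi_0,2\phi_0]$ with
$\phi_0\ge\phi_-$, and fix one of them. Let the integer $B$ be a sufficiently
large polynomial in $\lambda$. By bisection, find rationals $r_-<0<r_+$ with
$B\le\phi_0\rho(r_\pm)\le2B$. Then $|r_\pm|\le1+2B/\phi_-$ and $r_+\le B$.

Outside $[r_-,r_+]$, replace $e^{-\phi\rho(r)}$ by zero. By convexity,
$\phi\rho(r)\ge Br/r_\pm$ there. Inside, replace $e^r$ by zero for $r<-B$, and by
its Taylor polynomial of degree $10B$ for $r\ge-B$. This changes the exponent
$-\phi\rho(r)$ by at most $\phi_+e^{-B}$ and leaves it in $[-4B-1,1]$. Then
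replace the outer exponential by its Taylor polynomial of degree $50B$.

The result is a polynomial in $(\phi,r)$ on each of at most four intervals of $r$.
Its error, both uniformly and in $L^1(dr)$, is at most $2^{O(\lambda)}Be^{-B}$.
Exact integration gives approximations of the same form to the tail integral and
to $e^{G(\phi)}=\int e^{-\phi\rho(r)}dr$. Substitute these into
\[
e^\ell=e^{-nG(\phi)}\prod_{\delta_i=1}\alpha e^{-\phi\rho(r_i)}
\prod_{\delta_i=0}\int_{r_i}^\infty e^{-\phi\rho(r)}dr .
\]
We obtain a function $\mathcal R$ with
\[
|\mathcal R-e^\ell|\le2^{\poly}Be^{-B}\le\eps m_0/20
\]
on the box, where $\poly$ does not depend on $B$.

At most $3n$ hyperplanes $r_i\in\{r_-,-B,r_+\}$ divide the $(\alpha,b)$ space into
$n^{O(p)}$ cells of all dimensions. They can be listed by adding one hyperplane at
a time and using linear programming. On each cell, $\mathcal R$ is a rational
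function of $p+2$ variables with positive denominator. Its degree and the bit
lengths of its coefficients are $\poly$, and it can be expanded in time
$\lambda^{O(p)}$.

\emph{Maximization.} Apply Renegar's theorem to each interval and each cell. In
time $\lambda^{O(p)}$, this decides whether $\mathcal R$ reaches a given rational
level in a given rational sub-box. Bisection on the level finds an attained level
within $\eps m_0/20$ of $\sup\mathcal R$. Next, halve the box in each coordinate
in turn, always keeping a half in which that level is attained. After $\poly$
steps, $e^\ell$ varies by at most $\eps m_0/20$ on the remaining box.

At its center, $e^\ell$ is within $\eps m_0/5$ of its maximum over the original
box. So $\ell$ is within $\eps/2$ of its maximum there, and within $\eps$ of
$\sup\ell$. The logarithm of the final level gives $\sup\ell$ to within $\eps$.
The total time is $\lambda^{O(p)}$.
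\end{proof}

\end{document}
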